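# Dirac Masses and Order Reduction in Trajectory-Inferred Free Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory-inferred free energy (TIFE) of Hu, Ji, and Li is obtained by fitting one exponential time differencing (ETD) step to observed state pairs. We ask which energy this fit selects when the data are exact, the mesh is refined, and the loss is minimized completely. In two and three dimensions, the answer need not be a function. If an extremum of one snapshot lies inside the range of another, then, under generic nondegeneracy conditions and for small sampling intervals $\tau$, every minimizing sequence develops a Dirac mass at that state value. We compute this mass, which has order $\tau^2$ in two dimensions and $\tau^{15/7}$ in three. Near-minimizers have spurious equilibria and require unbounded stabilization. A fixed curvature bound restores existence, but the force error near the extremal value then has exact order $\tau^{2/3}$ or $\tau^{5/7}$, respectively, instead of first order.

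**Key words.** trajectory-inferred free energy; exponential time differencing; Allen–Cahn equation; nonexistence of minimizers; order reduction; boundary layer.

**AMS subject classifications.** 65M32, 35R30, 35K57, 35B25.

## 1. Introduction

We consider finitely many exact state pairs
$$\mathcal D=\{(U^m,u^m(\tau)):m=1,\dots,M\},$$
where each $u^m$ is a smooth solution of
$$u_t=a\Delta u-F'(u)\quad\text{on }\mathbb T^d,\qquad u^m(0)=U^m,\qquad d\in\{2,3\}.\tag{1.1}$$
The coefficient $a>0$ is known and the free-energy density $F$ is to be inferred. Hu, Ji, and Li [1] fit a candidate $F_\theta$ through a first-order ETD step. Up to normalization, the continuum form of their response loss is
$$\mathcal J(F_\theta)=\sum_m\big\|e^{\tau a\Delta}U^m-\tau\varphi_1(-\tau a\Delta)F_\theta'(U^m)-u^m(\tau)\big\|_{L^2}^2,\qquad \varphi_1(z)=\frac{1-e^{-z}}z.\tag{1.2}$$
They then evolve the learned model with a stabilization parameter $\kappa\ge\sup F_\theta''$.

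Since the ETD step freezes the force, the true density need not minimize (1.2). On a fixed mesh of size $h$, freezing contributes $O(\tau)$ to the force estimate of [1]. That estimate deteriorates like $h^{-2}$ under refinement, and its authors point out that a mesh-uniform version needs sampling stability or regularization. This leaves open what the optimal fit does. *Does the TIFE exist for exact smooth data, and is it first-order accurate once its curvature is bounded?*

One related line of work identifies constitutive laws in parabolic equations. Kaltenbacher and Rundell [2] recover reaction terms from final-time data. Brunk, Egger, and Habrich [3] analyze a regularized equation-error method for the Cahn–Hilliard equation. Jung and Kim [4, 5] fit Allen–Cahn forces in finite-dimensional families by weak moments, and [4] reports incorrect well structures for unconstrained fits to noisy data. It is also classical that perturbed ill-posed problems may have no least-squares solution [6]. Here there is no noise, and inverting the response operator on the data gives a smooth field within $O(\tau)$ of the true force.

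Another line studies the integrator inside the loss. Inverse modified equations [7] describe the learned field by a regular expansion in the step size, and Keller and Du [8] analyze the stability of multistep discovery. Jiang et al. [9] show that a learned potential cannot absorb the whole leapfrog defect. Likewise, the ETD defect is not a function of the state value alone. We determine what least squares does with the part that cannot be absorbed.

The mechanism combines two classical phenomena. The distribution of the values of a smooth function is singular at its critical values, as observed by Van Hove [10]. Least-squares filters on an interval can contain Dirac terms at the endpoints [11]; see [12] for this theory and for Wiener–Hopf factorization. We show that an extremal value acts as such an endpoint, although it lies inside the observed range and the torus has no boundary.

**Main contributions.** The following results hold near an extremal value $c$ satisfying Assumption 2.1.

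- Every minimizing sequence converges to an integrable function plus $\mathfrak m(\tau)\delta_c$. We compute the nonzero leading term of $\mathfrak m(\tau)$. For analytic $F$, the mass is nonzero for all but isolated sampling intervals.
- If $\mathfrak m(\tau)\ne0$, an energy with small excess loss $\mathcal E$ has a spurious equilibrium near $c$ and requires $\kappa\gtrsim\mathcal E^{-3}$.
- Under any bound $|F_\theta''|\le R$ with $R>\max|F''|$, the optimal force has maximum error near $c$ of exact order $\tau^{2/3}$ if $d=2$ and $\tau^{5/7}$ if $d=3$.

**Organization of the paper.** Section 2 writes the fit as a projection. Section 3 identifies the limit of minimizing sequences, and Section 4 constructs its boundary layer. Section 5 computes the mass and derives its consequences. Section 6 treats curvature-bounded energies and mesh refinement. Section 7 concludes.

## 2. The TIFE as a projection

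### 2.1. Assumptions on the data

Let $X$ be the disjoint union of $M$ copies of $\mathbb T^d$, and regard $U$ and $u(t)$ as functions on $X$. We assume that $u$ is smooth on $X\times[0,\tau_*]$, with values in a compact interval $\mathcal A$ near which $F$ is smooth. The input $U$ is fixed as $\tau$ varies. Unless stated otherwise, $\mathcal J$ is minimized over $C^1(\mathcal A)$.

**Assumption 2.1 (Overlapped maximum).** For some $c$, we have $\{U=c\}=\{x_0\}\cup\Sigma$, where $x_0$ is a nondegenerate local maximum, $\Sigma\ne\emptyset$, and $\nabla U\ne0$ on $\Sigma$. With
$$\rho=\int_\Sigma\frac{dS}{|\nabla U|},\qquad \omega=\int_\Sigma\frac{dS}{|\nabla U|^5},\qquad \nu=\frac{(2\pi)^{d/2}}{\Gamma(d/2)\,|\det\nabla^2U(x_0)|^{1/2}},$$
we also require
$$j:=\frac a2F''(c)\Big(\frac1\rho\int_\Sigma\frac{\Delta U}{|\nabla U|}\,dS-\Delta U(x_0)\Big)\ne0.\tag{2.1}$$

This assumption holds throughout the paper. Local minima are covered by the reflection $u\mapsto-u$.

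**Remark 2.1 (Genericity).** Suppose that $\min U^2<\max U^1<\max U^2$ and that $F''$ has isolated zeros. An arbitrarily small smooth perturbation of $U^1$ then achieves Assumption 2.1. First make its maximum unique and nondegenerate. Next add a constant, using Sard's theorem, so that $c$ is regular for the other snapshots and $F''(c)\neq0$. Finally adjust the Hessian at $x_0$. The assumption persists under $C^2$-small perturbations.

For example, let $d=2$, $F(z)=(z^2-1)^2/4$, $U^1=\frac c2(\cos x_1+\cos x_2)$, and $U^2=s\cos2x_1$, with $0<c<s<1$. Then $j=\frac32ac(1-3c^2)$.

### 2.2. The response norm

Set
$$\mu=a\tau,\qquad \ell=\mu^{1/2},\qquad \gamma=\frac d2-1,\qquad \lambda=\begin{cases}\mu^{1/2},&d=2,\\ \mu^{4/7},&d=3.\end{cases}\tag{2.2}$$
Then $\mu\lambda^{\gamma/2}=\lambda^2$, and $\mu\le\lambda\le\ell$ for small $\tau$. Unmarked norms are $L^2$ norms. Constants $C$ are independent of $\tau$ unless stated otherwise.

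Let $P=\varphi_1(-\mu\Delta)^{-1}$, and equip $H^{\pm2}(X)$ with the Hilbert norms $\|v\|_\pm=\|P^{\pm1}v\|$. These norms are dual to each other, and
$$\|v\|_-\le\|v\|,\qquad \|v\|_+\asymp\|v\|+\ell\|\nabla v\|+\mu\|\nabla^2v\|.$$
The function $\varphi_1(z)^{-2}-z^2$ is smooth and decays exponentially with its derivatives. Hence
$$P^2=\mu^2\Delta^2+K,\qquad Kv(x)=\int_{\mathbb R^d}k(z)v(x-\ell z)\,dz,\tag{2.3}$$
for a fixed Schwartz function $k$.

For smooth $f$, we have $\|[K,f]v\|\le C\ell\|f\|_{C^1}\|v\|$ and $[\Delta^2,f]=\Delta[\Delta,f]+[\Delta,f]\Delta$. Together with $|\varphi_1(z)^{-2}-1|\le Cz(1+z)$, these facts give
$$\|(P^2-I)v\|_-\le C\mu\|\Delta v\|,\qquad \|[P^2,f]v\|_-\le C\ell\|f\|_{C^2}\|v\|_+.\tag{2.4}$$
Writing $T_i=P^2v_i$, we deduce
$$|\langle fT_1,T_2\rangle_--\langle T_1,fT_2\rangle_-|\le C\ell\|f\|_{C^2}\|T_1\|_-\|T_2\|_-.\tag{2.5}$$

We use $y$ both for the function $c-U$ and for the corresponding real variable. Put $g_\theta(y)=\tau^{-1}(F'-F_\theta')(c-y)$. Variation of constants gives
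$$\mathcal J(F_\theta)=\tau^4\|g_\theta(y)-\psi\|_-^2,\tag{2.6}$$
where, in every fixed $C^n$ norm,
$$\psi=P\int_0^1e^{(1-s)\mu\Delta}\frac{F'(U)-F'(u(s\tau))}{\tau}\,ds=-\frac12F''(U)\big(a\Delta U-F'(U)\big)+O(\tau).\tag{2.7}$$

Let $\mathcal H$ be the $H^{-2}$ closure of the continuous functions of $y$, and let $\mathcal N\subset H^2$ be its annihilator. Neither space depends on $\tau$, and both are preserved by multiplication by smooth functions of $y$. The orthogonal complement of $\mathcal H$ is $P^2\mathcal N$. Thus there is a unique decomposition
$$\psi=T+P^2r,\qquad T\in\mathcal H,\quad r\in\mathcal N,\qquad \|T\|_-+\|r\|_+\le C,\tag{2.8}$$
and the excess loss is
$$\mathcal E(F_\theta):=\mathcal J(F_\theta)-\inf\mathcal J=\tau^4\|g_\theta(y)-T\|_-^2.\tag{2.9}$$

### 2.3. Integration over level sets

Fix a small $\eta>0$ such that $\{|y|<\eta\}$ is the disjoint union of a collar $X_0$ of $\Sigma$ and a neighborhood $X_1$ of $x_0$. We require that $\nabla y\ne0$ on $\overline{X_0}$ and that $y=|\xi|^2$ in Morse coordinates near $\overline{X_1}$. Define
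$$(\Pi_iv)(s)=\int_{X_i\cap\{y=s\}}\frac{v}{|\nabla y|}\,dS,\qquad \rho_i=\Pi_i1,\qquad \omega_i=\Pi_i|\nabla y|^{-4},\qquad \sigma_i=\frac{|\nabla y|^{-4}}{\omega_i(y)}.$$
Then $\Pi_i\sigma_i=1$ on $I_i$, where $I_0=(-\eta,\eta)$ and $I_1=(0,\eta)$. Also $\rho_0(0)=\rho$ and $\omega_0(0)=\omega$. Every $v\in\mathcal N$ satisfies $\Pi_0v+\Pi_1v=0$ on $I_0$. The converse holds for $v\in H^2$ supported in $X_0\cup X_1$.

For smooth $v$, polar coordinates show that $y^{-\gamma}\Pi_1v$ is a smooth even function of $\sqrt y$. By Whitney's theorem on even functions [13], it is smooth in $y\in[0,\eta]$. Its value at zero is $\nu v(x_0)$. Similarly, $y^{2-\gamma}\omega_1$ is a smooth positive function of $\sqrt y$, and
$$|\nabla^n\sigma_1|\le C\varrho^{2-d-n},\qquad \varrho=|x-x_0|.$$

With $Z=\nabla y/|\nabla y|^2$, integration by parts gives, on $I_i$,
$$\Pi_i\operatorname{div}\mathbf v=\big(\Pi_i(\mathbf v\cdot\nabla y)\big)',\qquad (\Pi_iv)'=\Pi_i\operatorname{div}(vZ).\tag{2.10}$$
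In particular, $\Pi_0$ is bounded from $H^n(X_0)$ to $H^n(I_0)$. By duality,
$$\|f\,\ell^nw^{(n)}(y)\|_-\le C\|f\|_{C^2}\|w\|_{L^2(\mathbb R)},\qquad f\in C_c^\infty(X_0),\quad n\le2.\tag{2.11}$$

Each $T_1\in\mathcal H$ has a *profile* $g_1\in\mathcal D'(I_0)$, defined by $\langle g_1,\zeta\rangle=\langle T_1,1_{X_0}\sigma_0\zeta(y)\rangle$. The profile of $g_\theta(y)$ is $g_\theta$. By density, $1_{X_0}\sigma_0$ may be replaced by $1_{X_1}\sigma_1$ when $\zeta\in C_c^\infty(I_1)$. Moreover,
$$|\langle g_1,\zeta\rangle|\le C\|T_1\|_-\big(\|\zeta\|+\mu\|\zeta''\|\big).\tag{2.12}$$
We denote the profile of $T$ by $g$.

## 3. The limit of minimizing sequences

Testing $T=\psi-Kr-\mu^2\Delta^2r$ against $1_{X_i}\sigma_i\zeta(y)$ gives two representations of the same profile:
$$g=q_i+b_i'-p_i''\quad\text{on }I_i,\qquad i=0,1,\tag{3.1}$$
where
$$\begin{aligned}
p_i&=\mu^2\Pi_i\big(\sigma_i|\nabla y|^2\Delta r\big),\\
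b_i&=\mu^2\Pi_i\big((2\nabla\sigma_i\cdot\nabla y+\sigma_i\Delta y)\Delta r\big),\\
q_i&=\Pi_i\big(\sigma_i(\psi-Kr)\big)-\mu^2\Pi_i(\Delta\sigma_i\,\Delta r).
\end{aligned}$$
The $L^2$ norm of $\varrho^{2-d}$ on $X_1\cap\{y<t\}$ is $O(t^{1-d/4})$, and $\mu\|\Delta r\|\le C$. The Cauchy–Schwarz inequality therefore yields
$$\int_0^t\Big(\frac{|p_1|}{y}+|b_i|+y\mu^2|\Pi_i(\Delta\sigma_i\,\Delta r)|\Big)dy\le C\mu t^{1-d/4},\qquad i=0,1.\tag{3.2}$$
Write $p=p_0-p_1$, $b=b_0-b_1$, $q=q_0-q_1$, and $w_r=\Pi_0r$.

**Lemma 3.1 (One-sided regularity).** For each $\tau$, the function $p_0$ belongs to $W^{1,1}(-\eta,0)$ and to $W^{1,1}(0,\eta)$. Moreover, $p\in W^{1,1}(0,\eta)$, $p_0(0+)=p(0+)$, and $|p_0(0-)|\le C\mu^{5/4}$.

*Proof.* By (3.1), $(p'-b)'=q$ on $I_1$. Both $b$ and $yq$ are integrable by (3.2), so $p\in W^{1,1}(I_1)$.

Repeated use of (2.10) gives
$$\omega_ip_i=\mu^2\big((\Pi_ir)''+e_i\big),\qquad e_i=-\Pi_i\Big(\operatorname{div}\big(r(\operatorname{div}Z)Z\big)+\nabla r\cdot\nabla|\nabla y|^{-2}\Big).\tag{3.3}$$
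On the collar, $\|e_0\|\le C/\ell$ and $\|e_0\|_{H^1}\le C/\mu$. Hence $|e_0(0)|\le C\mu^{-3/4}$. Since $r\in\mathcal N$, the function $w_r\in H^2(I_0)$ vanishes for $y<0$. This proves the assertions on $(-\eta,0)$.

It also shows that $w_r=o(y)$ as $y\downarrow0$. On the other hand,
$$-w_r=\Pi_1r=\nu y^\gamma\big(r(x_0)+o(1)\big).$$
Thus $r(x_0)=0$. Sobolev embedding now gives $r=O(\varrho^{1/2})$ and $\nabla r\in L^6$ for fixed $\tau$. By (2.10),
$$\int_0^\eta|(e_1/\omega_1)'|\,dy\le C\int_{X_1}\big(\varrho^{2-d}|\nabla^2r|+\varrho^{1-d}|\nabla r|+\varrho^{-d}|r|\big)\,dx<\infty.$$

Subtracting the two identities (3.3), we obtain
$$\mu^{-2}p=\Big(\frac1{\omega_0}+\frac1{\omega_1}\Big)w_r''+\frac{e_0}{\omega_0}-\frac{e_1}{\omega_1}.$$
The coefficient of $w_r''$ is positive and $C^1$ on $[0,\eta]$. Hence $w_r''$, and therefore $p_0$, belongs to $W^{1,1}(I_1)$. Finally, $p_1=p_0-p$ has a limit at zero. This limit vanishes because $p_1/y$ is integrable. ∎

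Define
$$\mathfrak m(\tau)=\tau\big(p_0(0-)-p(0+)\big).\tag{3.4}$$

**Theorem 3.2 (Structure of the limiting energy).** For every $\tau\in(0,\tau_*]$, there is $F_{\rm reg}\in L^1(c-\eta,c+\eta)$ such that every minimizing sequence $F_n$ of $\mathcal J$ satisfies, after adding suitable constants,
$$\boxed{F_n\longrightarrow F_{\rm reg}+\mathfrak m(\tau)\,\delta_c\quad\text{in }\mathcal D'(c-\eta,c+\eta).}$$

*Proof.* Since $q_0,b_0\in L^2(I_0)$, Lemma 3.1 and (3.1) imply
$$\tau g=\big(f+\mathfrak m(\tau)\delta_0\big)',\qquad f\in L^1(I_0).\tag{3.5}$$
By (2.9) and (2.12), the profiles $g_n$ of a minimizing sequence converge to $g$. The result follows from $\frac{d}{dy}[(F_n-F)(c-y)]=\tau g_n(y)$. ∎

To compute the mass, take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=0$ and $\zeta'(0)=1$. Here and below, $\zeta_t(y)=t\zeta(y/t)$. Integrating $(p'-b)'=q$ by parts gives
$$p(0+)=\int_0^t\big(q\zeta_t-b\zeta_t'-p\zeta_t''\big)\,dy,\qquad 0<t<\eta.\tag{3.6}$$

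## 4. The boundary layer at the extremal value

In this section $\tau$ is small. Fix a smooth cutoff $\chi$ that equals one on $|y|\le\eta/4$ and is supported in $|y|\le\eta/2$. Fix $\tilde\chi$ equal to one on $|y|\le\eta/2$ and supported in $|y|\le3\eta/4$.

### 4.1. Reduction on the collar

Let $\mathsf M(y,\xi)=\Pi_0\big[\varphi_1(|\nabla y|^2\xi^2)^2\big](y)>0$ for $\xi\in\mathbb R$. Since $\varphi_1(z)=z^{-1}(1-e^{-z})$, we can write
$$\frac{\varphi_1(|\nabla y|^2\xi^2)^2}{\mathsf M(y,\xi)}=\sigma_0(x)+\hat\phi(x,\xi),\qquad \frac1{\mathsf M(y,\xi)}=\frac{\xi^4}{\omega_0(y)}+\hat{\mathsf n}(y,\xi).\tag{4.1}$$
Here $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. The real kernels $\phi$ and $\mathsf n$ are Schwartz in $t$ and depend smoothly on the first variable. They satisfy $\Pi_0\phi(\cdot,t)=0$ and $\int\mathsf n(y,t)\,dt=1/\rho_0(y)$. Define
$$Ew=1_{X_0}\tilde\chi(y)\Big(\sigma_0w(y)+\int\phi(x,t)w(y-\ell t)\,dt\Big),$$
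$$Qw=\mu^2(w''/\omega_0)''+Q_0w,\qquad Q_0w=\tilde\chi(y)\int\mathsf n(y,t)w(y-\ell t)\,dt.$$

**Lemma 4.1 (Lifting).** Let $w\in W^{2,\infty}(\mathbb R)$ be supported in $[-\eta/2,\eta/2]$, with $\ell^n|w^{(n)}|\le C$ for $n\le2$. Then $Ew\in H^2$, $|Ew|\le C$, $\Pi_0Ew=w$, and
$$\|P^2Ew-1_{X_0}(Qw)(y)\|_-\le C\ell.$$

*Proof.* Only the last assertion needs proof. The function $Ew$ is a superposition of terms $v=f(x)\bar w(y(x))$, where $\bar w$ is a translate of $w$ and $f\in C_c^\infty(X_0)$. The $C^6$ norms of the amplitudes $f$ are integrable in the translation parameter.

Expand $\mu^2\Delta^2v$. By (2.11), applied to $\bar w$ and $\mu\bar w''$, all terms except $\mu^2f|\nabla y|^4\bar w''''(y)$ have $\|\cdot\|_-$ norm at most $C\ell\|f\|_{C^6}$. Taylor's formula and $|w'|\le C/\ell$ also give, uniformly on $X$,
$$Kv=f(x)\int k(z)\bar w(y-\ell\nabla y\cdot z)\,dz+O(\ell\|f\|_{C^1}).$$
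Thus, up to these errors, $P^2$ acts on $\bar w$ by the multiplier $\varphi_1(\mu|\nabla y(x)|^2\xi^2)^{-2}$, with $x$ frozen. By (4.1), superposition gives $\mu^2w''''/\omega_0+Q_0w$. By (2.11), this differs from $Qw$ by $O(\ell)$ in the required norm. ∎

### 4.2. The layer profile

For a function $V$ vanishing on $(-\infty,0]$, and for $Y>0$, set
$$\mathcal R(y,Y)=\frac{V''''(Y)}{\omega_0(y)}+\frac{y^\gamma}{\rho_1(y)}\Big(\frac{V(Y)}{Y^\gamma}-1\Big)+1_{\{d=2\}}\int\mathsf n(y,t)\big(V(Y-t)-1\big)\,dt.$$

**Lemma 4.2 (Explicit profiles).** There is such a function $V\in C^4[0,\infty)$ with $V(0)=V'(0)=0$, $\mathcal R(0,\cdot)=0$, and
$$|(V-Y^\gamma)^{(n)}|\le CY^{-3-n},\qquad Y\ge1,\quad n\le4.\tag{4.2}$$
It satisfies
$$V''(0+)=\begin{cases}\sqrt{\omega(1/\rho+1/\nu)},&d=2,\\ c_*(\omega/\nu)^{3/7},&d=3,\end{cases}\qquad c_*=\Big(\frac72\Big)^{2/7}\frac{\Gamma(6/7)\Gamma(8/7)}{\Gamma(5/7)}.$$

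*Proof.* For $d=2$ we use Wiener–Hopf factorization. The positive symbol $\Lambda=1/\mathsf M(0,\cdot)+1/\nu$ equals $(\xi^4/\omega+1/\nu)e^{\hat f}$ for a real even Schwartz function $f$. Put $f_+=f1_{Y>0}$ and $s=(\omega/\nu)^{1/4}$. Then $\Lambda=|\Lambda_+|^2$, where
$$\Lambda_+(\xi)=\omega^{-1/2}\big(s^2+\sqrt2\,is\xi-\xi^2\big)e^{\hat f_+(\xi)}.$$
Define $V$ by $\widehat{V'}=\Lambda_+(0)/\Lambda_+$ and $V(0)=0$. Explicitly,
$$V'=\sqrt{\omega\Lambda(0)}\,\Big(\frac{\sqrt2}{s}e^{-sY/\sqrt2}\sin\frac{sY}{\sqrt2}\,1_{Y>0}\Big)*\Big(\delta+\sum_{n\ge1}\frac{(-f_+)^{*n}}{n!}\Big).$$
The series converges in every polynomially weighted space $W^{n,1}(0,\infty)$, since these are convolution algebras. Thus $V'$ is smooth and rapidly decreasing on $[0,\infty)$. Also $V'(0)=0$, $V(\infty)=1$, and $V''(0+)=\sqrt{\omega\Lambda(0)}$.

The distribution $\Lambda(-i\partial_Y)V'$ has transform $\Lambda_+(0)\overline{\Lambda_+}$, so it is supported in $Y\le0$. Hence $\mathcal R(0,\cdot)=\Lambda(-i\partial_Y)V-\Lambda(0)$ is constant on $Y>0$. It tends to zero at infinity and therefore vanishes.

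For $d=3$, let $\alpha=7/2$ and
$$\mathsf V(s)=\frac{C_0\,\alpha^{4s/\alpha}\,\Gamma(\frac{s+2}\alpha)\Gamma(\frac{s+3}\alpha)}{\Gamma(1-\frac s\alpha)\Gamma(1-\frac{s+1}\alpha)\sin\frac{\pi(s+4)}\alpha},\qquad V_1(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=-1}\mathsf V(s)t^{-s}\,ds.$$
By Stirling's formula, $\mathsf V$ decays exponentially in vertical strips. It satisfies
$$\mathsf V(s+\alpha)=-s(s+1)(s+2)(s+3)\mathsf V(s).$$
Its poles in $-5\le\operatorname{Re}s\le4$ are simple and lie at $-4,-3,-2,-\frac12,3$. Two of the residues are
$$\operatorname*{Res}_{-1/2}\mathsf V=-\frac{C_0\alpha^{3/7}\Gamma(3/7)\Gamma(5/7)}{\pi\Gamma(6/7)\Gamma(8/7)},\qquad \operatorname*{Res}_{-2}\mathsf V=\frac{C_0\alpha^{5/7}\Gamma(3/7)}{2\pi}.$$
Choose $C_0$ so that the first equals $-1$. Differentiate four times, use the functional equation, and move the contour back from $\operatorname{Re}s=5/2$. This gives $V_1''''+t^{-1/2}V_1=1$.

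Moving the contour to $\operatorname{Re}s=4$ gives (4.2) for $V_1$. Moving it to $\operatorname{Re}s=-5$ gives $V_1\in C^4[0,\infty)$, $V_1(0)=V_1'(0)=0$, and $V_1''(0)=2\operatorname{Res}_{-2}\mathsf V=c_*$. Finally, take $V(Y)=L^{1/2}V_1(Y/L)$ with $L=(\nu/\omega)^{2/7}$. ∎

### 4.3. An approximate projection

Let $\bar\psi_i=\Pi_i\psi/\rho_i$ and $\mathsf j=\bar\psi_1-\bar\psi_0$. By (2.7), $\mathsf j(0)=j+O(\tau)$. For $y\ge0$, define
$$A(y)=-\frac{\chi\,\mathsf j}{y^\gamma/\rho_0+y^\gamma/\rho_1},\qquad w(y)=A(y+\ell)\,\lambda^\gamma V(y/\lambda),$$
and put $w=0$ for $y<0$. The function $A$ is smooth in $y$ if $d=2$ and in $\sqrt y$ if $d=3$, uniformly in $\tau$. Consequently,
$$|w^{(n)}(y)|\le C(y+\lambda)^{\gamma-n},\qquad y>0,\quad n\le4.\tag{4.3}$$
In particular, Lemma 4.1 applies to $w$. Since $\mu^2\lambda^{\gamma-2}=\lambda^2$, we also have
$$-\frac{\mu^2w''(y)}{\omega_0(y)}=C_d\,j\lambda^2+O(\mu^{5/4}+\lambda y),\qquad y>0,\tag{4.4}$$
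where
$$C_2=\sqrt{\frac{\rho\nu}{\omega(\rho+\nu)}},\qquad C_3=c_*\Big(\frac\nu\omega\Big)^{4/7}.\tag{4.5}$$

Fix a nonnegative $\vartheta\in C_c^\infty(0,1)$ with integral one. For $0<\epsilon\le\lambda$, define the one-sided mollification
$$g^\epsilon(y)=-\int(Qw)(y+\epsilon s)\vartheta(s)\,ds.$$
By (4.3),
$$|g^\epsilon|\le C\lambda^2\epsilon^{-2},\qquad |(g^\epsilon)'|\le C\lambda^2\epsilon^{-3}.\tag{4.6}$$
Our approximations of $\chi T$ and $\chi r$ are
$$T^\epsilon=(\chi\bar\psi_0+g^\epsilon)(y),\qquad \tilde r=\sum_{i=0}^11_{X_i}\chi(y)\big(\psi-\bar\psi_i(y)\big)+Ew-1_{X_1}\frac{w}{\rho_1}(y).$$

**Proposition 4.3 (Layer estimate).** We have $\tilde r\in\mathcal N$, $|\tilde r|\le C$, and $\Pi_0\tilde r=w$. With $C$ independent of $\epsilon$,
$$\|\chi T-T^\epsilon\|_-\le C\big(\ell+\lambda^{\gamma/2}\epsilon^{1/2}\big),\qquad \|\chi r-\tilde r\|_+\le C\ell.\tag{4.7}$$

*Proof.* We first show that
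$$Qw+\chi\mathsf j+w/\rho_1=O(\ell y^{-\gamma}),\qquad y>0.\tag{4.8}$$
Put $Y=y/\lambda$. In $\mu^2(w''/\omega_0)''$, the terms containing $V^{(4-n)}$ with $n\ge1$ are $O(\ell)$ if $d=2$. If $d=3$, they are bounded by
$$C\lambda^n(y+\lambda)^{1/2-n}(1+Y)^{n-7/2}\le C\lambda y^{-1/2}.$$
Replacing $A(y+\ell)$ by $A(y)$ costs $O(\ell y^{-\gamma})$.

If $d=2$, then $Q_0w=A(y)\int\mathsf n(y,t)V(Y-t)\,dt+O(\ell)$. If $d=3$, then (4.2) and (4.3) give
$$|w(y)-A(y)y^{1/2}|\le C\ell y^{-1/2},\qquad |w(y-\ell t)-w(y)|\le C\ell|t|y^{-1/2},$$
so $Q_0w=Ay^{1/2}/\rho_0+O(\ell y^{-1/2})$. In both dimensions, the left side of (4.8) is therefore $A(y)\mathcal R(y,Y)+O(\ell y^{-\gamma})$. Since $\mathcal R(0,Y)=0$ and $|\partial_y\mathcal R|\le C/(1+Y)$, we have $|\mathcal R(y,y/\lambda)|\le C\lambda$. This proves (4.8).

Next, $f=w/\rho_1$ is bounded and satisfies $|f'|+y|f''|\le C/(y+\lambda)$. Also
$$\|(y+\lambda)^{-1}\|_{L^2(X_1)}\le C\lambda^{(\gamma-1)/2}.$$
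Thus $f(y)\in H^2(X_1)$ and $\mu\|\Delta[f(y)]\|_{L^2(X_1)}\le C\ell$. Together with Lemma 4.1, this gives the first three assertions. By that lemma and (2.4), the residual $\Xi=\chi\psi-T^\epsilon-P^2\tilde r$ equals
$$-1_{X_0}(g^\epsilon+Qw)(y)+1_{X_1}(\chi\mathsf j+f-g^\epsilon)(y)\tag{4.9}$$
up to $O(\ell)$ in $\|\cdot\|_-$.

For $y>0$, the mollification uses only values to the right of $y$. Hence (4.8) bounds the second term of (4.9) pointwise by $C\ell y^{-\gamma}+C\epsilon/(y+\lambda)$. Its $L^2$ norm is at most $C(\ell+\epsilon\lambda^{(\gamma-1)/2})$.

For the first term, (4.3) shows that $w''/\omega_0$ has total variation $O(\lambda^{\gamma-2})$ on $\mathbb R$, and that $\|(Q_0w)'\|\le C\lambda^{(\gamma-1)/2}$. We use (2.11) and the inequality $\|v(\cdot+t)-v\|\le|t|^{1/2}\operatorname{Var}v$. The first term then has norm at most
$$C\mu\lambda^{\gamma-2}\epsilon^{1/2}+C\epsilon\lambda^{(\gamma-1)/2}\le C\lambda^{\gamma/2}\epsilon^{1/2}.$$
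Thus $\|\Xi\|_-\le C(\ell+\lambda^{\gamma/2}\epsilon^{1/2})$.

We finish with the orthogonality argument of Prager and Synge [14]. By (2.8),
$$(\chi T-T^\epsilon)+P^2(\chi r-\tilde r)=\Xi+[P^2,\chi]r.$$
The two terms on the left lie in $\mathcal H$ and $P^2\mathcal N$, so each is bounded in norm by the right side. The commutator is $O(\ell)$ by (2.4). This proves the first bound in (4.7). Since $\tilde r$ does not depend on $\epsilon$, letting $\epsilon\downarrow0$ proves the second. ∎

## 5. The Dirac mass and its effect on the learned dynamics

**Theorem 5.1 (Size of the Dirac mass).** With the constants (2.1) and (4.5), as $\tau\downarrow0$,
$$\boxed{\mathfrak m(\tau)=\begin{cases}C_2\,j\,a\,\tau^2+O(\tau^{13/6}),&d=2,\\[2pt] C_3\,j\,a^{8/7}\tau^{15/7}+O(\tau^{13/6}),&d=3.\end{cases}}$$
In particular, $\mathfrak m(\tau)\ne0$ for all small $\tau$. If $F$ is real analytic, then $\mathfrak m$ has finitely many zeros in $(0,\tau_1]$ for each $\tau_1<\tau_*$.

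*Proof.* We use (3.6) with $t=\mu^{2/3}$. By (4.7),
$$\chi Kr=K\tilde r+K(\chi r-\tilde r)+[\chi,K]r$$
is the sum of a uniformly bounded function and a function of $L^2$ norm $O(\ell)$. Combining this with (3.2) and $|\zeta_t|\le Cy$ gives
$$\int_0^t\big(|q\zeta_t|+|b\zeta_t'|+|p_1\zeta_t''|\big)dy\le C\big(t^2+\ell t^{2-d/4}+\mu t^{1-d/4}\big)\le C\mu^{7/6}.$$
By (3.3) and (4.7),
$$\|p_0-\mu^2w''/\omega_0\|_{L^2(0,\eta/4)}\le C\mu^{3/2}.$$
Since $-\int_0^t\zeta_t''=1$, equation (4.4) yields
$$-\int_0^tp_0\zeta_t''\,dy=-C_dj\lambda^2+O\big(\mu^{5/4}+\lambda t+\mu^{3/2}t^{-1/2}\big).$$
Thus $p(0+)=-C_dj\lambda^2+O(\mu^{7/6})$. Lemma 3.1 and (3.4) give the formula. The remainder is of higher order because $13/6>15/7$.

Now let $F$ be analytic. Solutions of semilinear equations with a sectorial linear part and an analytic nonlinearity are analytic in time for $t>0$ [15, Section 3.4]. We apply this in the Banach algebra $H^2(X)$. It follows that
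$$\psi=\tau^{-2}P\big(u(\tau)-e^{\mu\Delta}U\big)+\tau^{-1}F'(U)$$
is analytic in $\tau\in(0,\tau_*)$, with values in $L^2$.

The multiplier of $K$ is bounded and holomorphic in a sector about the positive axis. So $K$ and the coercive form $\langle P^2\cdot,\cdot\rangle$ on $\mathcal N$ are analytic in $\tau$. Hence so is $r$, which solves $\langle P^2r,v\rangle=\langle\psi,v\rangle$ for $v\in\mathcal N$. By (3.3), (3.4), and (3.6) with fixed $t$, the ratio $\mathfrak m/\tau$ is a fixed bounded linear functional of $(\mu^2r,\psi-Kr)\in H^2\times L^2$. It is therefore analytic. Since it does not vanish near zero, the last assertion follows. ∎

**Theorem 5.2 (Nonexistence and blow-up).** Fix $\tau$ with $\mathfrak m(\tau)\ne0$. Then $\mathcal J$ has no minimizer. There is a constant $C$, depending on $\tau$, such that every $F_\theta\in C^1(\mathcal A)$ with sufficiently small excess loss $\mathcal E$ satisfies
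$$\boxed{\max_{|z-c|\le C\mathcal E}F_\theta'(z)\ge\frac1{C\mathcal E^2},\qquad \min_{|z-c|\le C\mathcal E}F_\theta'(z)\le-\frac1{C\mathcal E^2}.}$$
If $F_\theta\in C^2(\mathcal A)$, then also $\max F_\theta''\ge1/(C\mathcal E^3)$.

*Proof.* For any $\zeta\in C_c^\infty(-1,1)$, equations (2.9), (2.12), and (3.5) give
$$\tau\int g_\theta\zeta_t\,dy=-\mathfrak m\zeta'(0)+o(1)+O\big((\mathcal E/t)^{1/2}\big),\qquad t\downarrow0,\tag{5.1}$$
uniformly in $F_\theta$. For fixed $F_\theta$, the left side is $O(t^2)$. Hence $\mathcal E=0$ is impossible.

Take $t=L\mathcal E$ with $L$ large, and use nonnegative test functions with $\zeta'(0)=\pm1$. Since $\int\zeta_t=t^2\int\zeta$, the function $\tau g_\theta$ takes values above $t^{-2}/C$ and below $-t^{-2}/C$ on $[-t,t]$. This proves the force bounds.

For the curvature bound, take $\zeta=-\beta'$, where $0\le\beta\in C_c^\infty(-1,1)$ and $\mathfrak m\beta''(0)>0$. The left side of (5.1) becomes
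$$t^2\int(F_\theta''-F'')(c-y)\,\beta(y/t)\,dy.$$
It is bounded below by a positive constant, which proves the claim. ∎

Thus the stabilization rule of [1] forces $\kappa\ge1/(C\mathcal E^3)$. The sign change of the force also affects the long-time dynamics.

**Corollary 5.3 (A spurious barrier).** Let $F(z)=(z^2-1)^2/4$, $\mathcal A=[-1,1]$, $0<c<1$, and $\mathfrak m(\tau)\ne0$. Suppose that $F_\theta\in C^2(\mathcal A)$ has sufficiently small excess loss, that $F_\theta'(-1)\le0$, and that $\kappa\ge\max F_\theta''$. Let $\Delta_h$ be the standard periodic finite-difference Laplacian, and consider the scheme of [1],
$$u_h^{n+1}=e^{-s\mathcal L_\kappa}u_h^n+s\varphi_1(s\mathcal L_\kappa)\big(\kappa u_h^n-F_\theta'(u_h^n)\big),\qquad \mathcal L_\kappa=\kappa-a\Delta_h.$$
There is $c_\theta=c+O(\mathcal E)$ such that this scheme preserves $[-1,c_\theta]$ for every $h$ and every step $s>0$. In contrast, every solution of (1.1) with smooth initial values in $(0,c_\theta]$ converges uniformly to $1$.

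*Proof.* Theorem 5.2 gives a zero $c_\theta$ of $F_\theta'$. The function $\kappa z-F_\theta'(z)$ is nondecreasing and maps $[-1,c_\theta]$ into $[-\kappa,\kappa c_\theta]$. The semigroup $e^{ta\Delta_h}$ is positive and fixes constants. Invariance follows from $s\varphi_1(s\mathcal L_\kappa)=\int_0^se^{-\kappa t}e^{ta\Delta_h}dt$, as in [1]. The last assertion follows by comparison with $\dot z=z-z^3$. ∎

## 6. Error analysis under a curvature bound

### 6.1. The sharp order

Fix $R>\max_{\mathcal A}|F''|$ and let
$$\mathfrak F_R=\{F_\theta\in C^{1,1}(\mathcal A):|F_\theta''|\le R\}.$$
This class imposes a common Lipschitz bound on the forces, and it contains the true energy. The spatial mean of the residual controls the mean of $F_\theta'(U)$. By the Arzelà–Ascoli theorem, $\mathcal J$ therefore has a minimizer $F_R$ in $\mathfrak F_R$. By strict convexity in (2.6), $F_R'$ is unique on $U(X)$.

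**Theorem 6.1 (Order reduction).** Let $s_2=2/3$ and $s_3=5/7$. There is $C$, depending on $R$, such that for all small $\tau$,
$$\boxed{C^{-1}\tau^{s_d}\le\max_{|z-c|\le\eta/16}|F_R'(z)-F'(z)|\le C\tau^{s_d}.}$$

*Proof.* Let $g_R$ be the profile associated with $F_R$, and put $T_R=g_R(y)$. By (2.9), $T_R$ is the projection of $T$ onto a convex set containing zero. In particular, $\|T_R\|_-\le C$. Since $\tau|g_R'|\le2R$, testing (2.12) with bumps of width $\ell$ and integral one gives
$$\tau|g_R|\le C(\tau\ell^{-1/2}+\ell)\le C\ell\qquad\text{on }|y|\le\eta/4.\tag{6.1}$$

Choose $\epsilon=L(\tau\lambda^2)^{1/3}\asymp\tau^{s_d}$, and put $g^\sharp=\chi\bar\psi_0+g^\epsilon$. By (4.6), we can fix $L$ so large that the energy associated with $g^\sharp$ lies in $\mathfrak F_{R_1}$ for a fixed $R_1<R$. For small $\tau$,
$$\epsilon=o(\lambda),\qquad \tau|g^\sharp|\le C\epsilon\le C\ell,\qquad \ell\le C\lambda^{\gamma/2}\epsilon^{1/2}.$$

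We next localize the minimization. Take $0\le\chi_1\le1$ equal to one on $|y|\le\eta/8$ and supported in $|y|\le\eta/4$. The weight $\varpi=(\chi_1^2+\ell)/2$ satisfies $0<\varpi\le1$ and $|\varpi'|\le C\ell^{-1/2}\varpi$. By (6.1), the energy associated with $g_R+\varpi^2(g^\sharp-g_R)$ has curvature bounded in absolute value by
$$R-\varpi^2\big(R-R_1-C\ell^{1/2}\big)\le R.$$
It is therefore admissible. With $D=T^\epsilon-T_R$, the variational inequality for the projection gives $\langle T-T_R,\varpi^2D\rangle_-\le0$. By (2.5),
$$\|\varpi D\|_-^2\le\big(\|\varpi(T^\epsilon-T)\|_-+C\ell\big)\|\varpi D\|_-.$$
Since $\chi=1$ on the support of $\chi_1$, Proposition 4.3 yields $\|\varpi D\|_-\le C\lambda^{\gamma/2}\epsilon^{1/2}$. Thus, by (2.12),
$$\Big|\int(g_R-g^\sharp)\zeta\,dy\Big|\le C\lambda^{\gamma/2}\epsilon^{1/2}\big(\|\zeta\|+\mu\|\zeta''\|\big),\qquad \zeta\in C_c^\infty(-\eta/8,\eta/8).\tag{6.2}$$

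For the upper bound, use bumps of width $\epsilon$ and integral one, centered in $|y|\le\eta/16$. The right side of (6.2) is then $O(\lambda^2\epsilon^{-2})$. Together with the bounds on $g^\sharp$ and $g_R'$, this gives
$$\tau|g_R|\le C(\tau\lambda^2\epsilon^{-2}+\epsilon)\le C\epsilon.$$

For the lower bound, choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta(Y)=Y$ for $|Y|\le1/2$. Let $t=L_1\epsilon$ with fixed $L_1\ge2$. The function $\zeta_t^*(y)=\int\zeta_t(y-\epsilon s)\vartheta(s)\,ds$ has derivative one at zero. By (4.4),
$$\int g^\sharp\zeta_t\,dy=-\int_0^\infty\frac{\mu^2w''}{\omega_0}(\zeta_t^*)''\,dy+O(t^2)=-C_dj\lambda^2+o(\lambda^2).$$
For the test function $\zeta_t$, the right side of (6.2) is at most $C\lambda^2L_1^{-1/2}$ when $\tau$ is small, with $C$ independent of $L_1$. Fixing $L_1$ large, we obtain $|\int g_R\zeta_t|\ge\frac12C_d|j|\lambda^2$. Since $\int|\zeta_t|\le Ct^2$,
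$$\tau\max_{|y|\le t}|g_R|\ge C^{-1}\tau\lambda^2t^{-2}\asymp\epsilon.\qquad∎$$

### 6.2. Mesh refinement

Let $\mathcal J_h$ be the discrete loss of [1] evaluated on nodal samples of $\mathcal D$. Up to normalization, it is (1.2) with $\Delta_h$ and the uniform-grid $L^2$ norm.

**Corollary 6.2 (Discrete minimizers).** Let $F_{R,h}$ minimize $\mathcal J_h$ over $\mathfrak F_R$. For fixed $R$ and small $\tau$,
$$\lim_{h\to0}\max_{|z-c|\le\eta/16}|F_{R,h}'(z)-F'(z)|\asymp\tau^{s_d}.$$
For fixed $\tau$ with $\mathfrak m(\tau)\ne0$, this limit tends to infinity as $R\to\infty$.

*Proof.* The quantity $\mathcal J_h^{1/2}$ is Lipschitz in the three fields $U$, $u(\tau)$, and $F_\theta'(U)$ for the supremum norm, uniformly in $h$. If these fields are replaced by trigonometric polynomials, it converges to its continuum counterpart. By density, $\mathcal J_h\to\mathcal J$ uniformly on compact sets of continuous forces.

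The forces $F_{R,h}'$ are equicontinuous, and the discrete mean of the residual bounds them uniformly. Every limit point is therefore the force of a minimizer of $\mathcal J$ in $\mathfrak F_R$. Hence $F_{R,h}'\to F_R'$ uniformly on $U(X)$, and Theorem 6.1 gives the first assertion. The union of the classes $\mathfrak F_R$ is dense in $C^1(\mathcal A)$, so $\mathcal E(F_R)\to0$ as $R\to\infty$. Theorem 5.2 gives the second assertion. ∎

**Remark 6.1 (Role of the response norm).** Applying $P$ to the residual replaces (2.6) by $\tau^4\|g_\theta(y)-\psi\|^2$. Over measurable forces, this loss is minimized by the conditional expectation of $\psi$ given $U$. The force error on the observed states is then at most $\tau\|\psi\|_\infty=O(\tau)$ almost everywhere. The Dirac mass therefore comes from measuring the freezing defect in the smoothing norm.

**Remark 6.2 (Scope).** These results are consistent with the fixed-mesh estimates and experiments of [1]. The main Allen–Cahn experiment there has $\ell\approx0.014$ and $h\approx0.13$, so it does not resolve the layer. We take $h\to0$ first and keep the inputs fixed as $\tau\to0$. The asymptotic formulas do not cover consecutive snapshots whose spacing shrinks with $\tau$.

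## 7. Conclusions and extensions

We have determined the optimal ETD response fit near an extremal value that lies inside the observed range. Even for exact smooth data, its limiting energy contains a Dirac mass, whose leading coefficient is explicit in $a$, $F''(c)$, and the snapshots. Near-minimizers acquire spurious equilibria and unbounded curvature. A curvature bound restores existence, with sharp local force errors of order $\tau^{2/3}$ in two dimensions and $\tau^{5/7}$ in three.

The behavior at saddle values, the joint limit of mesh size and sampling interval, and the corresponding questions for higher-order ETD losses remain open.

## References

[1] W. Hu, G. Ji, and X. Li, *Data-driven free-energy learning from trajectories via structure-preserving exponential time differencing*, arXiv:2610.11931, 2026.

[2] B. Kaltenbacher and W. Rundell, *On the identification of a nonlinear term in a reaction–diffusion equation*, Inverse Problems, 35 (2019), 115007.

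[3] A. Brunk, H. Egger, and O. Habrich, *On uniqueness and stable estimation of multiple parameters in the Cahn–Hilliard equation*, Inverse Problems, 39 (2023), 065002.

[4] S. Jung and H. Kim, *Constrained weak identification of Allen–Cahn free energies with surface-tension calibration*, arXiv:2609.18403, 2026.

[5] S. Jung and H. Kim, *Inferring constitutive forces from noisy Allen–Cahn movies with moment equations*, arXiv:2610.02672, 2026.

[6] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[7] A. Zhu, P. Jin, B. Zhu, and Y. Tang, *Inverse modified differential equations for discovery of dynamics*, arXiv:2009.01058, 2020.

[8] R. T. Keller and Q. Du, *Discovery of dynamics using linear multistep methods*, SIAM J. Numer. Anal., 59 (2021), pp. 429–455.

[9] H. Jiang, Y. Guo, A. Zhu, and Q. Li, *Accelerating dynamical systems simulation via modified-equation-aware learning*, arXiv:2612.01280, 2026.

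[10] L. Van Hove, *The occurrence of singularities in the elastic frequency distribution of a crystal*, Phys. Rev., 89 (1953), pp. 1189–1193.

[11] L. A. Zadeh and J. R. Ragazzini, *An extension of Wiener's theory of prediction*, J. Appl. Phys., 21 (1950), pp. 645–655.

[12] T. Kailath, *A view of three decades of linear filtering theory*, IEEE Trans. Inform. Theory, 20 (1974), pp. 146–181.

[13] H. Whitney, *Differentiable even functions*, Duke Math. J., 10 (1943), pp. 159–160.

[14] W. Prager and J. L. Synge, *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math., 5 (1947), pp. 241–269.

[15] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, Berlin, 1981.
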